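\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\lmax}{\lambda_{\max}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A Short Proof of the Eigenvalue Theorem\\ for Trilateration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Larsson, Larsson, {\AA}str{\"o}m, and Oskarsson: the global minimizers of the weighted squared-distance trilateration cost are the stationary points belonging to the largest real eigenvalue of a certain matrix, and this eigenvalue is also the rightmost one. We observe that a minimizer supplies entrywise bounds on any eigenvector whose eigenvalue lies further to the right, and that these bounds force the vector to vanish. The estimate, borrowed from Perron--Frobenius theory, covers real and complex eigenvalues and degenerate and nondegenerate problems at once. The rest of the proof is a completion of the square. No trust-region theory or secular equation is needed.
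\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{ocating} a receiver from its distances to known senders is a basic task in wireless networks, robotics, and indoor positioning. In this problem, called \emph{trilateration}, the data are sender positions $\vec{s}_1,\dotsc,\vec{s}_m \in \RR^n$ and noisy measurements $d_j \approx \|\vec{x}-\vec{s}_j\|$, and the unknown is $\vec{x} \in \RR^n$. A common estimate is obtained from
\begin{equation}
  \label{eq:sls}
  \min_{\vec{x}} \sum_{j=1}^m (\|\vec{x}-\vec{s}_j\|^2 - d_j^2)^2,
\end{equation}
often with weights that reflect the noise \cite{cheung}. Although nonconvex, \eqref{eq:sls} was solved globally in \cite{beck} as a Generalized Trust-Region Subproblem (GTRS).

An eigenvalue formulation was developed by Larsson \emph{et al.} \cite{larsson19,larsson25}. The main theorem of \cite{larsson25} singles out the eigenvalue that yields the global minimum: it is the largest real one, and no complex eigenvalue lies to its right. The proof has three stages. Global optimality and uniqueness conditions are imported from the GTRS theory of \cite{more}. A stationary point is then reconstructed from an eigenvector, with a separate argument for the degenerate case. Finally, nonreal eigenvalues are handled by taking the imaginary part of a rational equation, known as the secular equation.

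The first stage has an elementary replacement. In suitable coordinates the cost is a double well potential, whose global minimizers were characterized directly in \cite{xia}; see \cite{hsia} for other powers of the norm. The other two stages parallel work on the trust-region subproblem \cite{gander,adachi} and on cubic regularization \cite{lieder}. For those two problems, a short derivation of the statement about real eigenvalues was given in \cite{wang}.

In this paper, we prove the full theorem from first principles. After normalizing the cost in Section~\ref{sec:cost}, we proceed in two steps. First, in Section~\ref{sec:min}, we read the optimality conditions off a single identity, condensing the argument of \cite{xia}. Second, in Section~\ref{sec:right}, we replace both remaining stages by one estimate of absolute values. This second step is our main contribution. The technique is classical for nonnegative matrices \cite{horn}, but we are not aware of an earlier application to this problem. Section~\ref{sec:compare} compares the proof with its predecessors.

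\section{Normalizing the Cost Function}
\label{sec:cost}

We begin with the change of coordinates used in \cite{larsson25}. For a symmetric positive definite matrix $\mat{W} = (w_{ij})$, the weighted cost is
\begin{equation*}
  h(\vec{x}) = \frac14 \sum_{i,j} w_{ij}
  (\|\vec{x}-\vec{s}_i\|^2 - d_i^2)(\|\vec{x}-\vec{s}_j\|^2 - d_j^2).
\end{equation*}
Since $\sum_{i,j} w_{ij} > 0$, we may rescale so that this sum is $1$. We may also move the origin so that $\sum_{i,j} w_{ij}\vec{s}_i = \vec{0}$. With $c_i = \vec{s}_i^T\vec{s}_i - d_i^2$, the $i$th residual is $\vec{x}^T\vec{x} - 2\vec{s}_i^T\vec{x} + c_i$. On multiplying out, the cubic terms vanish and we are left with
\begin{equation*}
  h(\vec{x}) = \tfrac14 (\vec{x}^T\vec{x})^2
  - \tfrac12 \vec{x}^T\mat{A}\vec{x} + \vec{g}^T\vec{x} + h(\vec{0}),
\end{equation*}
where
\begin{equation*}
  \mat{A} = -\sum_{i,j} w_{ij}(2\vec{s}_i\vec{s}_j^T + c_i\mat{I}),
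  \qquad
  \vec{g} = -\sum_{i,j} w_{ij} c_i \vec{s}_j .
\end{equation*}
As $\mat{A}$ is symmetric, $\mat{A} = \mat{Q}\mat{D}\mat{Q}^T$ with $\mat{Q}$ orthogonal, $\mat{D}$ diagonal, and $D_{11} \geq \dotsb \geq D_{nn}$. Setting $\vec{x} = \mat{Q}\vec{y}$ and $\vec{b} = \mat{Q}^T\vec{g}$, and dropping the constant, it remains to minimize
\begin{equation}
  \label{eq:f}
  f(\vec{y}) = \tfrac14 (\vec{y}^T\vec{y})^2
  - \tfrac12 \vec{y}^T\mat{D}\vec{y} + \vec{b}^T\vec{y}
\end{equation}
over $\RR^n$. Nothing further is assumed about $\mat{D}$ or $\vec{b}$.

\section{The Eigenvalue Theorem}
\label{sec:theorem}

In this section, we state the theorem, prove it by means of two propositions, and then describe the solution set. Since $\nabla f(\vec{y}) = (\vec{y}^T\vec{y})\vec{y} - \mat{D}\vec{y} + \vec{b}$, a point $\vec{y}$ is stationary exactly when, with $\lambda = \vec{y}^T\vec{y}$,
\begin{equation}
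  \label{eq:stat}
  (\lambda - D_{kk})\,y_k = -b_k, \qquad k = 1,\dotsc,n.
\end{equation}
The matrix considered in \cite{larsson25} is
\begin{equation}
  \label{eq:M}
  \mat{M} =
  \begin{pmatrix}
    \mat{D}   & -\diag(\vec{b}) & \vec{0}  \\
    \mat{O}   & \mat{D}         & -\vec{b} \\
    \vec{1}^T & \vec{0}^T       & 0
  \end{pmatrix},
\end{equation}
of order $2n+1$. For a column vector $\vec{p} = (\vec{u},\vec{v},r)$ with $\vec{u},\vec{v} \in \CC^n$ and $r \in \CC$, the equation $\mat{M}\vec{p} = \mu\vec{p}$ reads
\begin{subequations}
\label{eq:rows}
\begin{align}
  (\mu - D_{kk})\,u_k &= -b_k v_k, && k = 1,\dotsc,n, \label{eq:row_u} \\
  (\mu - D_{kk})\,v_k &= -b_k r,   && k = 1,\dotsc,n, \label{eq:row_v} \\
  \mu r &= \textstyle\sum_k u_k. \label{eq:row_r}
\end{align}
\end{subequations}
The following statement combines the three propositions that make up the main result of \cite{larsson25}.

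\begin{theorem}[{\cite[Propositions III.3--III.5]{larsson25}}]
  \label{thm:main}
  The matrix $\mat{M}$ has a real eigenvalue $\lmax \geq D_{11}$ such that $\Re\mu < \lmax$ for every eigenvalue $\mu \neq \lmax$. The function $f$ attains its minimum, and for $\vec{y} \in \RR^n$ the following are equivalent:
  \begin{enumerate}
    \item[(a)] $\vec{y}$ minimizes $f$ globally;
    \item[(b)] $\vec{y}$ is stationary and $\vec{y}^T\vec{y} \geq D_{11}$;
    \item[(c)] $\vec{y}$ is stationary and $\vec{y}^T\vec{y} = \lmax$.
  \end{enumerate}
  When $\lmax > D_{11}$, there is only one global minimizer.
\end{theorem}

\subsection{Recognizing a Global Minimizer}
\label{sec:min}

We first complete the square around a stationary point.

\begin{proposition}[{cf.\ \cite[Theorem 3]{xia}}]
  \label{prop:min}
  Let $\vec{y} \in \RR^n$ be stationary and $\lambda = \vec{y}^T\vec{y}$. Then $\vec{y}$ is a global minimizer exactly when $\lambda \geq D_{11}$, and it is the only one when $\lambda > D_{11}$.
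\end{proposition}
\begin{proof}
  For all $\vec{z} \in \RR^n$,
  \begin{equation*}
    f(\vec{z}) - f(\vec{y}) = \tfrac14 (\vec{z}^T\vec{z} - \lambda)^2
    + \tfrac12 \sum_{k} (\lambda - D_{kk})(z_k - y_k)^2 .
  \end{equation*}
  Indeed, by \eqref{eq:stat} the right-hand side expands to $f(\vec{z})$ plus a constant, and it vanishes at $\vec{z} = \vec{y}$. It is nonnegative if $\lambda \geq D_{11}$, and positive for all $\vec{z} \neq \vec{y}$ if $\lambda > D_{11}$. At $\vec{z} = \vec{y} + (t,0,\dotsc,0)^T$ it equals
  \begin{equation*}
    \tfrac14 t^2 \left[ (t + 2y_1)^2 + 2(\lambda - D_{11}) \right].
  \end{equation*}
  If $\lambda < D_{11}$, this is negative for every nonzero $t$ sufficiently close to $-2y_1$.
\end{proof}

\subsection{Finding the Rightmost Eigenvalue}
\label{sec:right}

Next, we use the coordinates of a minimizer to bound the entries of a competing eigenvector.

\begin{proposition}
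  \label{prop:right}
  Let $\vec{y} \in \RR^n$ be stationary with $\lambda = \vec{y}^T\vec{y} \geq D_{11}$. Then $\lambda$ is an eigenvalue of $\mat{M}$, and it is the only one in the half-plane $\Re\mu \geq \lambda$.
\end{proposition}
\begin{proof}
  By \eqref{eq:stat}, the choice $u_k = y_k^2$, $v_k = y_k$, $r = 1$ solves \eqref{eq:rows} with $\mu = \lambda$, so $\lambda$ is an eigenvalue.

  Now let $(\vec{u},\vec{v},r)$ solve \eqref{eq:rows} with $\Re\mu \geq \lambda$ and $\mu \neq \lambda$. For real $a \leq \lambda$, the unique point of the half-plane closest to $a$ is $\lambda$. Taking $a = 0$ and $a = D_{kk}$ gives
  \begin{equation}
    \label{eq:far}
    |\mu| > \lambda, \qquad |\mu - D_{kk}| > \lambda - D_{kk} \geq 0 .
  \end{equation}
  Hence $|b_k|/|\mu - D_{kk}| \leq |y_k|$ by \eqref{eq:stat}, and \eqref{eq:row_v}, \eqref{eq:row_u}, \eqref{eq:row_r} yield, in turn,
  \begin{equation}
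    \label{eq:chain}
    |v_k| \leq |y_k|\,|r|, \qquad
    |u_k| \leq y_k^2\,|r|, \qquad
    |\mu|\,|r| \leq \lambda\,|r| .
  \end{equation}
  Since $|\mu| > \lambda$, the last inequality forces $r = 0$, and the first two then give $\vec{u} = \vec{v} = \vec{0}$. Thus $\mu$ is not an eigenvalue.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Global minimizers are stationary, so (a) and (b) are equivalent by Proposition~\ref{prop:min}. A global minimizer exists, because $f$ is continuous and $f(\vec{y}) \to \infty$ as $\|\vec{y}\| \to \infty$. Applying Proposition~\ref{prop:right} to it produces the eigenvalue $\lmax \geq D_{11}$. This inequality shows that (c) implies (b), and Proposition~\ref{prop:right} shows that (b) implies (c). Uniqueness now follows from Proposition~\ref{prop:min}.
\end{proof}

The proof is complete, and the remainder of this section concerns its interpretation and consequences.

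The estimate \eqref{eq:chain} comes from the sign pattern of $\mat{M}$. If the signs of the columns of $\mat{Q}$ are chosen so that every $b_k \leq 0$, then $\mat{M}$ is a nonnegative matrix up to a multiple of the identity. When every $b_k < 0$, the eigenvector built from the minimizer is positive, so it is the Perron vector. We have used the standard comparison with such a vector, which also underlies the weighted Ger\v{s}gorin theorem \cite[Sections 6.1 and 8.1]{horn}. It remains valid when some $y_k$ vanish, since we never divide by them.

Moreover, $\mu$ enters the argument only through \eqref{eq:far}. Every eigenvalue therefore lies in one of the nested discs $|\mu - a| \leq \lmax - a$, where $a$ is a diagonal entry of $\mat{M}$. In particular, for $a = \min(0,D_{nn})$, the spectral radius of $\mat{M} - a\mat{I}$ is $\lmax - a$.

\subsection{Recovering All Solutions}

By (c), the global minimizers are the real solutions of
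\begin{equation*}
  (\lmax\mat{I} - \mat{D})\vec{y} = -\vec{b}, \qquad \vec{y}^T\vec{y} = \lmax,
\end{equation*}
and we know that a solution exists. Let $\vec{y}_p = -(\lmax\mat{I} - \mat{D})^{+}\vec{b}$, where $^{+}$ denotes the pseudoinverse. This vector solves the linear equation and is orthogonal to $K = \ker(\lmax\mat{I} - \mat{D})$. Hence the set of global minimizers is
\begin{equation*}
  \{\, \vec{y}_p + \vec{y}_h : \vec{y}_h \in K,\
  \|\vec{y}_h\|^2 = \lmax - \|\vec{y}_p\|^2 \,\}.
\end{equation*}
If $\lmax > D_{11}$, this is the single point $\vec{y}_p$. In the degenerate case $\lmax = D_{11}$, it is a sphere in $\vec{y}_p + K$, possibly of radius zero, as described in \cite{larsson25,hsia}.

\subsection{The Alternative Matrix}

To avoid diagonalizing $\mat{A}$, one may work, as in \cite{larsson25}, with
\begin{equation*}
  \mat{M}_A =
  \begin{pmatrix}
    \mat{A}    & \mat{I}   & \vec{0}  \\
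    \mat{O}    & \mat{A}   & -\vec{g} \\
    -\vec{g}^T & \vec{0}^T & 0
  \end{pmatrix}.
\end{equation*}
Conjugation by the block diagonal matrix with blocks $\mat{Q},\mat{Q},1$ replaces $\mat{A},\vec{g}$ by $\mat{D},\vec{b}$; call the result $\mat{M}_D$. If $\mat{T}$ is block diagonal with blocks $-\diag(\vec{b}),\mat{I},1$, then block multiplication gives $\mat{M}\mat{T} = \mat{T}\mat{M}_D$. The characteristic polynomials of $\mat{M}$ and $\mat{M}_D$ thus agree when no $b_k$ is zero, and by continuity for all $\vec{b}$. Theorem~\ref{thm:main} therefore also holds with $\mat{M}_A$ in place of $\mat{M}$.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

\subsection{Optimality Conditions}

In \cite{larsson25}, the content of Proposition~\ref{prop:min} is obtained by adding a variable and a constraint, forming the Lagrangian, and invoking Theorems~3.2 and~4.1 of \cite{more}. The most elementary earlier proof of the optimality conditions that we know is in \cite{xia}. There, sufficiency comes from completing the square (Lemma~3), while necessity combines the reflection $y_1 \mapsto -y_1$ (Lemma~4) with the second-order condition on the Hessian. The completed square and the reflection, which is our $t = -2y_1$, are thus not new. Letting $t$ vary makes the Hessian unnecessary, so that one identity gives sufficiency, necessity, and uniqueness.

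\subsection{Location of the Eigenvalues}

Substituting \cite{xia} for \cite{more} leaves the spectral part of \cite{larsson25} unchanged. That part consists of three propositions. Proposition~III.1 of \cite{larsson25} turns each eigenvalue outside the spectrum of $\mat{D}$ into a possibly complex stationary point. Proposition~III.4 treats the real eigenvalues, distinguishing $\lmax > D_{11}$ from $\lmax = D_{11}$. Proposition~III.5 treats the nonreal ones through the secular equation, following \cite[Theorem~3.4]{adachi}. The alternative route of \cite{wang}, for the related problems, combines the optimality conditions with a determinant formula and a monotonicity lemma for stationary values, and it addresses real eigenvalues only.

Both routes pass from an arbitrary eigenvalue back to a stationary point. This passage can fail on the spectrum of $\mat{D}$, and at a nonreal eigenvalue it gives a complex point, about which minimality says nothing. These two obstacles account for the separate cases. Our argument passes only from the minimizer to the matrix and meets neither, so the three inequalities in \eqref{eq:chain} take the place of all three propositions in the proof of the theorem.

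\section{Conclusion}

We have derived the eigenvalue theorem for trilateration from one polynomial identity and the triangle inequality, for all positive definite weights and all sender configurations. The identity shows that a global minimizer satisfies $\vec{y}^T\vec{y} \geq D_{11}$, and the minimizer then certifies that $\vec{y}^T\vec{y}$ is the rightmost eigenvalue. The proof also explains why this eigenvalue is real: up to sign changes and a shift, it is the Perron root of a nonnegative matrix. Future work could examine whether eigensolvers designed for such matrices are useful in localization.

\end{document}
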